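# How Much of the Clairvoyant Sharpe Ratio Can Be Guaranteed? Basket Overlap and the Second Ascent in Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor observes $T$ i.i.d. returns on $N$ assets with unknown mean and covariance. We describe the market by two limiting curves on $0\le x\le\min(1,\lim N/T)$. The curve $\Theta(x)$ is the average squared clairvoyant Sharpe ratio of a random basket of $xT$ assets. The curve $\Omega(x)$ measures how much of that basket an independent random basket can replicate. Under moment conditions on returns and on basket Sharpe ratios, and with no restriction on the covariance matrix, a single estimator asymptotically earns a squared out-of-sample Sharpe ratio of at least
$$V=\int\frac{(d\Theta)^2}{dH},\qquad H=\frac{\Theta+\Omega}{1-\Omega}.$$
No portfolio rule can guarantee more when $N/T\to\infty$ and $\Omega$ is concave, or when $\Omega(x)=x$ at any limiting ratio. In these regimes $V$ is the exact minimax value. For approximate factor markets with $o(T)$ factors, well-conditioned idiosyncratic risk and $N/T\to\infty$, the estimator does as well as a clairvoyant who holds $T$ random assets.

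**Keywords:** Canonical Correlation, Double Descent, Mean-Variance Portfolio Optimization, Minimax Theory, Random Matrix Theory

## 1 Introduction

Large models can perform well long after they have more parameters than observations. Lu, Yang and Zhang (2024) find this in the Markowitz problem. As randomly chosen assets are added to a portfolio, its out-of-sample Sharpe ratio rises, collapses near $N=T$, and rises again. They attribute the pattern to two forces. One is economic: more assets raise the *clairvoyant* Sharpe ratio, which an investor who knew the parameters would earn. The other is statistical: more assets change the accuracy of estimation.

Their formulas cover one estimator, the pseudoinverse, in markets with at most one factor. This leaves open how the two forces combine when the investor may use any method and the covariance matrix is arbitrary. How much of the clairvoyant Sharpe ratio can she be sure to earn? What property of a market makes assets beyond the sample size valuable?

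We answer these questions with one new market characteristic. Draw two baskets of assets independently and add up their squared canonical correlations. We call the result, divided by $T$, their *overlap*. It counts the sources of risk that the baskets share. The clairvoyant curve $\Theta$ and the overlap curve $\Omega$ determine the number $V(\Theta,\Omega)$ in the abstract. Under the assumptions of Section 3.1.1, we prove four results.

1. **The guarantee.** An explicit estimator, which knows neither curve, earns at least $\sqrt V$ at every limiting ratio $N/T$, including $1$ and $\infty$ (Theorem 1).
2. **The ceiling.** No rule guarantees more, even for Gaussian returns and known curves. This holds for every $\Theta$, provided that $N/T\to\infty$ and $\Omega$ is concave, or that $\Omega(x)=x$ (Theorem 2).
3. **The second ascent.** Suppose there are $o(T)$ factors and uncorrelated idiosyncratic returns. For a fixed clairvoyant curve, the guarantee never falls as $N/T$ grows, and it tends to the clairvoyant value of $T$ random assets (Theorem 3).
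4. **Factor strength is not enough.** At a finite limiting ratio, suppose the investor knows the approximate clairvoyant Sharpe ratio of every subset of assets, and every covariance eigenvalue up to a sufficiently large constant factor. She still cannot guarantee a second ascent (Theorem 4).

All of these statements concern guarantees over a class of markets. A particular market may allow more.

### 1.1 Contribution and Literature Review

Kan and Zhou (2007) quantify the cost of estimating a mean-variance portfolio, and Lassance, Vanderveken and Vrins (2025) choose the number of assets to balance that cost against diversification. Lu et al. (2024) and Chang, Ding, Shi and Zhang (2026) analyze particular rules beyond $N=T$. Our ceiling applies to all rules.

Two earlier ceilings are close in spirit. Pav (2014) bounds the expected Sharpe ratio of rules that satisfy equivariance-type conditions, and relates the bound to the growth of the clairvoyant Sharpe ratio. His bound charges nothing for estimating the covariance matrix. Da, Nagel and Xiu (2024) find the best feasible arbitrage Sharpe ratio in a factor model with random alphas. We impose no covariance model, and the cost of learning the covariance enters our value.

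Gillen (2016) and Shen and Wang (2017) proposed averaging portfolios over random baskets. In regression, Hansen (2007) averages nested fits, and Chen, Jiang and Zhang (2026, Theorem 3.3) obtain the counterpart of our Proposition 1 for nested models. LeJeune, Javadi and Baraniuk (2020) and Ruben and Pehlevan (2023) compute the risk of feature-subsampled ensembles. Our contribution is to reduce the performance of basket combinations in an arbitrary market to two curves, and to prove that the resulting guarantee is minimax in the regimes above.

Several tools are borrowed. Our second stage is stacking (Wolpert, 1992) through the regression of Britten-Jones (1999). The ceiling combines Gaussian priors in the manner of Pinsker (1980) with a triangular parametrization as in James and Stein (1961).

### 1.2 Organization

Section 2 defines the curves and the estimator. Section 3 states the results, Section 4 explains them, and Section 5 concludes. The proofs are in the supplementary material.

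## 2 Problem Setup

### 2.1 Portfolio optimization model

Excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d. with mean $\mu$ and positive definite covariance $\Sigma$. The market may change with $T$. Portfolio weights are unconstrained. A *basket* is a subset $S$ of the assets, and its squared clairvoyant Sharpe ratio is
$$\theta(S)=\mu_S^\top\Sigma_{SS}^{-1}\mu_S .$$

### 2.2 Clairvoyant Sharpe ratio and overlap

Put $\nu=\Sigma^{-1/2}\mu$. Let $P_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Then $\theta(S)=\|P_S\nu\|^2$. For two baskets, define
$$\theta(S,S')=\nu^\top P_SP_{S'}\nu,\qquad \omega(S,S')=\frac1T\operatorname{tr}(P_SP_{S'})=\frac1T\operatorname{tr}\big(\Sigma_{SS}^{-1}\Sigma_{SS'}\Sigma_{S'S'}^{-1}\Sigma_{S'S}\big).$$
Thus $T\omega(S,S')$ is the sum of the squared population canonical correlations. It lies between $|S\cap S'|$ and $\min(|S|,|S'|)$.

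As in the empirical design of Lu et al. (2024), assets are selected at random. Take independent uniform orderings $\ell=1,2,\dots$ of the assets, independent of the returns. Let $S_\ell(x)$ consist of the first $\min(\lfloor xT\rfloor,N)$ assets in ordering $\ell$.

**Definition 1 (The two curves).** For $0\le x\le1$,
$$\Theta_T(x)=\mathbb E\,\theta(S_1(x)),\qquad \Omega_T(x)=\mathbb E\,\omega\big(S_1(x),S_2(1)\big).$$

### 2.3 Estimation strategy

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance, with the sample size as divisor. The plug-in portfolio on $S$ is $\hat w_S=\hat\Sigma_{SS}^{+}\hat\mu_S$, with zero weight outside $S$.

**Definition 2 (Basket estimator).** Let $J$ be the largest power of two not exceeding $\log T$. Set aside the last $\lceil\sqrt T\rceil$ observations.

1. On the other observations, compute the plug-in portfolios on $S_\ell(j/J)$ for $1\le\ell\le J$ and $1\le j<J$.
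2. On the observations set aside, regress the constant $1$ on the returns of these portfolios by least squares, without an intercept.

The estimator $\hat w^{\mathrm B}$ combines the portfolios with the fitted coefficients, taking the coefficients of least norm in case of ties.

### 2.4 Performance evaluation metrics

A *rule* is a sequence of measurable, possibly randomized, maps from the data to a portfolio. The out-of-sample Sharpe ratio is
$$SR[w]=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}},\qquad SR[0]=0.$$
A rule *guarantees* $s$ over a class of market sequences if $\mathbb P(SR\ge s-\varepsilon)\to1$ for every sequence in the class and every $\varepsilon>0$.

## 3 Theoretical Results

### 3.1 Scenario 1: arbitrary covariance

#### 3.1.1 Assumptions

**Assumption 1 (High dimensionality).** $T\to\infty$ and $N/T\to\rho\in(0,\infty]$. We write $\bar x=\min(\rho,1)$.

**Assumption 2 (Returns).** The vector $y_t=\Sigma^{-1/2}(r_t-\mu)$ satisfies $\operatorname{Var}(y_t^\top Ay_t)\le L\|A\|_F^2$ for all matrices $A$, with $L$ independent of $T$.

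This holds whenever $r_t-\mu$ is a linear function of independent standardized variables with uniformly bounded fourth moments. It therefore covers both models of Lu et al. (2024).

A *clairvoyant curve* is any finite, nondecreasing, left-continuous function $\Theta$ with $\Theta(0)=0$. Jumps are allowed. A jump at zero is the part of the Sharpe ratio that $o(T)$ assets already offer.

**Assumption 3 (Limiting curves).** $\sup_T\mathbb E\,\theta(S_1(1))^2<\infty$. There is a clairvoyant curve $\Theta$ on $[0,\bar x]$ such that $\Theta_T\to\Theta$ at its continuity points in $(0,\bar x)$. Also, $\Omega_T\to\Omega$ on $[0,\bar x]$.

Given the moment bound, the limits always exist along a subsequence. The curve $\Omega$ is nondecreasing and 1-Lipschitz, with
$$x\min(1,1/\rho)\le\Omega(x)\le x.$$
We call $\Omega(x)=x$ *full overlap* and denote it by $\mathrm{id}$. Overlap is always full when $\rho\le1$.

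#### 3.1.2 Asymptotic results

The first result gives the joint behavior of any two plug-in portfolios.

**Proposition 1.** *Let Assumption 2 hold. Let $S,S'$ be deterministic baskets with $|S|/T\to x$ and $|S'|/T\to x'$, where $x,x'\in(0,1)$, and let $\theta(S),\theta(S')$ be bounded. Put $\tilde w_S=(1-x)\hat w_S$ and $\tilde w_{S'}=(1-x')\hat w_{S'}$. Then*
$$\hat w_S^\top\hat\mu=\frac{\theta(S)+x}{1-x}+o_p(1),\qquad \tilde w_S^\top\mu=\theta(S)+o_p(1),$$
$$\tilde w_S^\top\Sigma\tilde w_{S'}=\Gamma(S,S')+o_p(1),\qquad \Gamma(S,S'):=\frac{\theta(S,S')+\omega(S,S')}{1-\omega(S,S')}.\tag{1}$$

Now set $H=(\Theta+\Omega)/(1-\Omega)$ and define
$$V(\Theta,\Omega)=\sup\sum_{j=1}^K\frac{(\Delta\Theta_j)^2}{\Delta H_j}.\tag{2}$$
The supremum is over partitions $0=x_0<\dots<x_K\le\bar x$ with $\Omega(x_K)<1$. Here $\Delta\Theta_j=\Theta(x_j)-\Theta(x_{j-1})$, other increments are written likewise, and $0/0=0$. Note that
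$$\Delta H_j=\frac{\Delta\Theta_j}{1-\Omega(x_j)}+\frac{(1+\Theta(x_{j-1}))\,\Delta\Omega_j}{(1-\Omega(x_j))(1-\Omega(x_{j-1}))}\ \ge\ \Delta\Theta_j.\tag{3}$$
By Cauchy–Schwarz and martingale convergence, $V=\int(d\Theta/dH)^2\,dH$. If $\Theta$ is absolutely continuous apart from a jump at zero, this reads
$$V(\Theta,\Omega)=\Theta(0+)+\int_0^{\bar x}\frac{(1-\Omega)^2\,\Theta'^2}{(1-\Omega)\,\Theta'+(1+\Theta)\,\Omega'}\,dx.\tag{4}$$

**Theorem 1 (Guarantee).** *Under Assumptions 1–3 with $\Theta(\bar x)>0$, for every $\varepsilon>0$,*
$$\mathbb P\Big(SR[\hat w^{\mathrm B}]\ge\sqrt{V(\Theta,\Omega)}-\varepsilon\Big)\to1.$$

**Theorem 2 (Ceiling).** *Let Assumption 1 hold and let $\Theta$ be any clairvoyant curve on $[0,\bar x]$. Suppose that either*

- *(i) $\rho=\infty$, and $\Omega$ is concave and nondecreasing with $0\le\Omega(x)\le x$; or*
- *(ii) $\rho<\infty$ and $\Omega=\mathrm{id}$.*

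*Then for every rule $\hat w$ there is a sequence of Gaussian markets that satisfies Assumption 3 with these curves and for which, for every $\varepsilon>0$,*
$$\mathbb P\big(SR[\hat w]^2>V(\Theta,\Omega)+\varepsilon\big)\to0.$$

In cases (i) and (ii), therefore, $\sqrt{V(\Theta,\Omega)}$ is exactly the largest Sharpe ratio that can be guaranteed over markets with the given curves. The rule in Theorem 2 may depend on the curves, so knowing them does not improve the guarantee.

### 3.2 Scenario 2: factor structure

**Theorem 3 (Second ascent).** *Let Assumptions 1–3 hold with $\Theta(\bar x)>0$. Let $\Sigma=FF^\top+\Psi$, where $F$ has $o(T)$ columns and $\Psi$ is positive definite.*

*(a) If $\Psi$ is diagonal, then $\Omega(x)=x\min(1,1/\rho)$. For a fixed curve $\Theta$ on $[0,1]$, restricted to $[0,\bar x]$, the value $V$ is nondecreasing in $\rho$. For $1<\rho<\infty$,*
$$\frac{(\rho-1)\,\Theta(1)^2}{\rho\,\Theta(1)+1}\le V\le\Theta(1).$$

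*(b) If $\rho=\infty$ and the condition number of $\Psi$ is $o(\sqrt{N/T})$, then $\Omega=0$ and the basket estimator guarantees $\sqrt{\Theta(1)}$.*

The factors may be strong or weak, and they need not explain expected returns.

**Remark 1.** Take $\Sigma=I$ and $\|\mu\|^2\to\theta>0$, the first scenario of Lu et al. (2024). Then $\Theta(x)=\theta x/\rho$. For $\rho<1$, the one-cell partition in (2) gives their squared Sharpe ratio $(1-\rho)\theta^2/(\theta+\rho)$. For $\rho>1$,
$$V\ \ge\ \frac{(\rho-1)\theta^2}{\rho^2(\theta+1)}\ >\ \frac{(\rho-1)\theta^2}{\rho^2(\theta+\rho)},$$
and the last expression is the squared limit for the pseudoinverse.

Lu et al. link the second ascent to factor strength. The next theorem shows that the orders of magnitude of the eigenvalues cannot secure it. We extend a curve on $[0,\rho]$ by $0$ on the left and by $\Theta(\rho)$ on the right.

**Theorem 4 (Eigenvalue orders are not enough).** *Let Assumption 1 hold with $\rho<\infty$. Let $\Theta$ be a clairvoyant curve on $[0,\rho]$ and let $\varepsilon>0$. There is a constant $\kappa=\kappa(\Theta,\rho,\varepsilon)$ with the following property. For any numbers $\lambda_1\ge\dots\ge\lambda_N>0$, which may depend on $T$, and any rule $\hat w$, there are Gaussian markets such that:*

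*(a) for large $T$, the $i$-th largest eigenvalue of $\Sigma$ lies in $[\lambda_i/\kappa,\kappa\lambda_i]$ for every $i$;*

*(b) for large $T$, every basket satisfies $\Theta(|S|/T-\varepsilon)-\varepsilon\le\theta(S)\le\Theta(|S|/T+\varepsilon)+\varepsilon$;*

*(c) $\mathbb P\big(SR[\hat w]^2>V(\Theta,\mathrm{id})+\varepsilon\big)\to0$.*

The value $V(\Theta,\mathrm{id})$ uses only the part of the curve with $x\le1$. It does not increase once $N$ passes $T$.

### 3.3 Numerical illustration

Lu et al. illustrate their theory with $\theta(N)=1+15(1-e^{-0.05N})$ and $T=100$. This corresponds to $\Theta(x)=1+15(1-e^{-5x})$ for $x>0$. Evaluating (4) numerically gives the following Sharpe ratios.

| First peak of the plug-in rule | $\Omega=x$ | $\Omega=x/2$ | $\Omega=x/10$ | $\Omega=0$ |
|:-:|:-:|:-:|:-:|:-:|
| 2.9 | 3.1 | 3.5 | 3.8 | 4.0 |

The gain over the first peak can be arbitrarily large, even with full overlap. Take $\Theta(x)=\gamma\sqrt x$ on $[0,1]$ with $\gamma<1/2$. The plug-in value $(1-x)\Theta^2/(\Theta+x)$ never exceeds $\gamma^2$. Integrating (4) over $[\gamma^2,1/2]$ gives $V(\Theta,\mathrm{id})\ge\frac{\gamma^2}{40}\log\frac1{2\gamma^2}$.

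## 4 Explanation: Increments and Shared Risk

Consider first a single ordering. By (1), the differences between successive rescaled plug-in portfolios are asymptotically uncorrelated out of sample. The mean of each difference is the increment of the squared clairvoyant Sharpe ratio. Its variance is the increment of the squared *in-sample* Sharpe ratio. Squared Sharpe ratios of uncorrelated strategies add, which gives (2) with full overlap. The plug-in rule collapses near $N=T$ because it gives the last and noisiest increments the same weight as the first.

Next, average over orderings. The variance of the average is governed by covariances between different baskets. In those covariances, (1) replaces the number of assets by the overlap. Estimation error in risks that are specific to one basket is diversified away, while error in shared risks remains. Overlap can be less than full only when $N>T$, which is why the second ascent begins there.

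The ceiling comes from markets in which each new group of assets has large unknown exposures to earlier assets, and a small alpha. To collect the alpha, the investor must estimate it and also hedge the exposures. The best Bayesian solution of these two tasks, group by group, again gives (2).

## 5 Conclusion and Future Work

The clairvoyant curve and the overlap curve express the economic and statistical mechanisms of Lu et al. (2024) without a covariance model. Together they give a Sharpe ratio that one estimator earns under Assumptions 1–3. It is the best possible guarantee under full overlap, and under any concave overlap when $N/T\to\infty$.

Three questions remain. We do not determine the minimax value for partial overlap at finite $\rho$, or for nonconcave $\Omega$. The markets constructed for Theorem 2 may be very ill-conditioned, and Theorem 4 removes this feature only for the value $V(\Theta,\mathrm{id})$. Finally, our guarantee uses baskets of at most $T$ assets. The curves for larger baskets may support a higher one when overlap is partial.

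---

# Supplementary Material

## A Proofs

We write w.h.p. for "with probability tending to one".

### A.1 Lemma 1

**Lemma 1.** *Let $z_1,\dots,z_T$ be i.i.d. with $\mathbb Ezz^\top=I$ and $\operatorname{Var}(z^\top Az)\le L'\|A\|_F^2$ for all $A$. Put $W=T^{-1}\sum_tz_tz_t^\top$. Let $P,P'$ be orthogonal projections whose ranks, divided by $T$, tend to $x,x'\in(0,1)$, and put $\omega=\operatorname{tr}(PP')/T$. For deterministic $A$ of bounded nuclear norm,*
$$\operatorname{tr}\big(A(PWP)^+\big)=\frac{\operatorname{tr}(AP)}{1-x}+o_p(1),$$
$$\operatorname{tr}\big(A(PWP)^+(P'WP')^+\big)=\frac{\operatorname{tr}(APP')}{(1-x)(1-x')(1-\omega)}+o_p(1).$$

**Proof.** We use the leave-one-out method of Bai and Silverstein (2010). Fix $\eta>0$ and put $Q=(PWP+\eta P)^+$, so that $\|Q\|\le1/\eta$. Let $Q_t$ be the same matrix with observation $t$ omitted, and let $a_t=z_t^\top Q_tz_t/T$. Primes refer to $P'$. The Sherman–Morrison formula gives
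$$Q=Q_t-\frac{Q_tz_tz_t^\top Q_t}{T(1+a_t)},\qquad z_t^\top Q=\frac{z_t^\top Q_t}{1+a_t}.\tag{A.1}$$

*Step 1: concentration.* By (A.1), both $\operatorname{tr}A(Q-Q_t)$ and $\operatorname{tr}A(QQ'-Q_tQ_t')$ are sums of at most three terms. Each term is a bounded factor times $z_t^\top Bz_t/T$, where $B$ is independent of $z_t$ and has bounded nuclear norm. For the term containing both corrections, this uses $|z_t^\top Q_tQ_t'z_t|/T\le\sqrt{a_ta_t'}/\eta$.

Both differences are therefore $O(1/T)$ in $L^2$. By the Efron–Stein inequality, $\operatorname{tr}(AQ)$ and $\operatorname{tr}(AQQ')$ have variance $O(1/T)$. Define
$$b=\frac1{1+\mathbb E\operatorname{tr}Q/T},\qquad b'=\frac1{1+\mathbb E\operatorname{tr}Q'/T},\qquad c=\frac{\mathbb E\operatorname{tr}(QQ')}T.$$
Take $A=P/T$ or $P'/T$ and use the variance hypothesis. It follows that $1/(1+a_t)$, $1/(1+a_t')$ and $z_t^\top Q_tQ_t'z_t/T$ differ from $b$, $b'$ and $c$ by $o(1)$ in $L^2$.

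*Step 2: one resolvent.* From $P=PWQ+\eta Q$ and (A.1),
$$\operatorname{tr}(AP)=\mathbb E\frac{z_1^\top Q_1APz_1}{1+a_1}+\eta\,\mathbb E\operatorname{tr}(AQ)=(b+\eta)\,\mathbb E\operatorname{tr}(AQ)+o(1).\tag{A.2}$$
With $A=P/T$ this is the Marchenko–Pastur equation $x=(b+\eta)(1/b-1)+o(1)$. It gives $b\ge1-x-o(1)$, and then $b=1-x+O(\eta)+o(1)$.

*Step 3: two resolvents.* Use $PQ'=PWQQ'+\eta QQ'$ together with
$$z_1^\top QQ'APz_1=\frac{z_1^\top Q_1Q_1'APz_1}{1+a_1}-\frac{z_1^\top Q_1Q_1'z_1}{T(1+a_1)(1+a_1')}\;z_1^\top Q_1'APz_1.$$
Taking expectations gives
$$(1+bb'c)\,\mathbb E\operatorname{tr}(APQ')=(b+\eta)\,\mathbb E\operatorname{tr}(AQQ')+o(1).$$
By (A.2) for $P'$,
$$\mathbb E\operatorname{tr}(AQQ')=\frac{(1+bb'c)\operatorname{tr}(APP')}{(b+\eta)(b'+\eta)}+o(1).$$
Set $A=P/T$ and solve for $c$. Since $\limsup\omega<1$,
$$1+bb'c=\Big(1-\frac{\omega\,bb'}{(b+\eta)(b'+\eta)}\Big)^{-1}+o(1)=\frac1{1-\omega}+O(\eta)+o(1).$$
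Both claims thus hold for $Q,Q'$, up to errors $O(\eta)$.

*Step 4: removing $\eta$.* We use Theorem 1.5 of Chafaï and Tikhomirov (2018, arXiv numbering). It concerns $T$ i.i.d. copies of a centered isotropic vector $X\in\mathbb R^n$, with $n/T\to x\in(0,1)$. It assumes that the squared one-dimensional marginals of $X$ are uniformly integrable. It also assumes that $\mathbb P(\|\Pi X\|^2-k\ge f(k)k)\le g(k)$ for every rank-$k$ projection $\Pi$, where $f,g\to0$. Its conclusion is that the least eigenvalue $\lambda$ of the sample second-moment matrix satisfies $\liminf\mathbb E\lambda\ge(1-\sqrt x)^2$.

Apply this on the range of $P$ to $Pz$ times an independent random sign. The sign leaves $W$ unchanged. The hypotheses follow from the variance bound, with $f(k)=k^{-1/4}$.

Steps 1 and 2 give the Marchenko–Pastur law, so $\lambda\le(1-\sqrt x)^2+o_p(1)$. Also, $\lambda$ is at most a diagonal entry and is therefore bounded in $L^2$. With the lower bound on its mean, this gives $\lambda\to(1-\sqrt x)^2$ in probability. Hence $\|Q-(PWP)^+\|=O(\eta)$ and $\|(PWP)^+\|=O(1)$ w.h.p., and likewise for $P'$. Let $\eta\downarrow0$. ∎

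### A.2 Proof of Proposition 1

The vector $z_t=(1,y_t)$ satisfies the hypotheses of Lemma 1. Take $P=\operatorname{diag}(1,P_S)$ and define
$$p=(1,\,-P_S\nu),\qquad v=\big(1+\hat w_S^\top(\hat\mu-\mu),\ -\Sigma^{1/2}\hat w_S\big).$$
By Step 4, $PWP$ is invertible on the range of $P$ w.h.p., and then $\hat\Sigma_{SS}$ is invertible.

The numbers $v^\top z_t=1-\hat w_S^\top(r_t-\hat\mu)$ have sample mean $1$ and are orthogonal in sample to every return in $S$. Since $P_S(y_t+\nu)$ is a linear function of those returns, $PWv=p$. As $v$ lies in the range of $P$, we get $v=(PWP)^+p$.

Let $v_0$ be the first coordinate of $v$, and define $v'$ from $S'$ in the same way. Lemma 1 gives, up to $o_p(1)$,
$$v_0=\frac1{1-x},\qquad p^\top v=\frac{1+\theta(S)}{1-x},\qquad v^\top v'=\frac{1+\theta(S,S')}{(1-x)(1-x')(1-\omega(S,S'))}.$$
The proposition follows from the identities
$$p^\top v=1+\hat w_S^\top\hat\mu=v_0+\hat w_S^\top\mu,\qquad v^\top v'=v_0v_0'+\hat w_S^\top\Sigma\hat w_{S'}.\qquad∎$$

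The proposition holds for every sequence, so it holds uniformly over markets and baskets with a common $L$ and a common bound on $\theta$. We may therefore apply it conditionally on random baskets or parameters whose $\theta$ is bounded in probability.

### A.3 Proof of Theorem 1

The next inequality reduces all cross-basket covariances to the two curves.

**Lemma 2.** *Let $S_1\subset\dots\subset S_{K+1}$ and $S_1'\subset\dots\subset S_{K+1}'$ be baskets with $|S_K|,|S_K'|<T$. For $1\le j\le K$ put*
$$o_j=\omega(S_j,S'_{K+1}),\qquad h_j=\frac{\theta(S_j)+o_j}{1-o_j}.$$
*Define $o_j',h_j'$ symmetrically, and set $h_0=h_0'=0$. For real $\beta_1,\dots,\beta_K$ and $c_j=\sum_{k\ge j}\beta_k$,*
$$\sum_{j,k\le K}\beta_j\beta_k\,\Gamma(S_j,S_k')\le\frac12\sum_{j\le K}c_j^2\,(\Delta h_j+\Delta h_j').$$

**Proof.** Consider the $2K\times2K$ block matrices
$$X=\begin{pmatrix}\theta(S_{j\wedge k})&\theta(S_j,S_k')\\ \theta(S_j',S_k)&\theta(S'_{j\wedge k})\end{pmatrix},\qquad Y=\begin{pmatrix}o_{j\wedge k}&\omega(S_j,S_k')\\ \omega(S_j',S_k)&o'_{j\wedge k}\end{pmatrix}.$$
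The first is the Gram matrix of the vectors $P_{S_j}\nu$ and $P_{S_k'}\nu$.

For the second, put $S_0=S_0'=\emptyset$. Differences of nested projections are projections, so the numbers
$$m_{pq}=T^{-1}\operatorname{tr}\big[(P_{S_p}-P_{S_{p-1}})(P_{S'_q}-P_{S'_{q-1}})\big]$$
are nonnegative. They define a measure on $\{1,\dots,K+1\}^2$. Under this measure, $Y$ is the Gram matrix of the indicators $1\{p\le j\}$ and $1\{q\le k\}$.

Thus $X$ and $Y$ are positive semidefinite, and the entries of $Y$ lie in $[0,1)$. With all operations taken entrywise,
$$\frac{X+Y}{1-Y}=X+\sum_{n\ge1}(1+X)\,Y^n.$$
This matrix is positive semidefinite by the Schur product theorem. Its diagonal blocks are $(h_{j\wedge k})$ and $(h'_{j\wedge k})$, and its off-diagonal block is $(\Gamma(S_j,S_k'))$. Evaluate its quadratic form at $(\beta,-\beta)$ and use $\sum_{j,k}\beta_j\beta_kh_{j\wedge k}=\sum_jc_j^2\Delta h_j$. ∎

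**Proof of Theorem 1.** For a fresh return $r$, put
$$\mathcal E(w)=\mathbb E(1-w^\top r)^2=(1-w^\top\mu)^2+w^\top\Sigma w.$$
Minimizing over the scale of $w$ shows that $\mathcal E(w)\ge1/(1+SR[w]^2)$. Also, $\mathcal E(w)<1$ forces $w^\top\mu>0$. Since $V>0$, it suffices to prove
$$\mathcal E(\hat w^{\mathrm B})\le\frac1{1+V}+o_p(1).\tag{A.3}$$

*Step 1: a partition.* It is enough to prove (A.3) along a further subsequence of any subsequence. We may thus assume that $\Theta_T(x)\to\Theta^*(x)\in[\Theta(x),\Theta(x+)]$ for every dyadic $x<\bar x$. Put $H^*=(\Theta^*+\Omega)/(1-\Omega)$.

Fix $\varepsilon\in(0,V)$. Approximate the positive points of a nearly optimal partition in (2) from the left. By left continuity, we obtain dyadic points $0=x_0<\dots<x_K<\bar x$ with
$$v:=\sum_j\frac{(\Delta\Theta_j^*)^2}{\Delta H_j^*}>V-\varepsilon.$$
Let $c_j=\Delta\Theta_j^*/\Delta H_j^*\in[0,1]$ and $\beta_j=c_j-c_{j+1}$, with $c_{K+1}=0$.

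*Step 2: a good combination exists.* Fix $m$. From the first-stage portfolios, form
$$w_\ell=\sum_j\beta_j(1-x_j)\,\hat w_{S_\ell(x_j)},\qquad w=\frac1m\sum_{\ell\le m}w_\ell.$$
For large $T$, the portfolio $w$ lies in the span available to the second stage. The first stage uses $T(1-o(1))$ observations, so Proposition 1 applies.

Replacing one asset in a basket changes $\omega$ by at most $1/T$. Exposing the assets one at a time gives a martingale with at most $2T$ increments of size at most $1/T$. Hence $\omega(S_\ell(x),S_{\ell'}(1))\to\Omega(x)$ in probability for $\ell\ne\ell'$.

Write $\bar\theta_j=m^{-1}\sum_\ell\theta(S_\ell(x_j))$ and $\bar h_j=(\bar\theta_j+\Omega(x_j))/(1-\Omega(x_j))$. For $\ell\ne\ell'$, bound $w_\ell^\top\Sigma w_{\ell'}$ by (1) and Lemma 2, with last baskets $S_\ell(1)$ and $S_{\ell'}(1)$. For $\ell=\ell'$, the baskets are nested, and (1) with $c_j\le1$ gives
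$$w_\ell^\top\Sigma w_\ell\le\frac{\theta(S_\ell(x_K))+x_K}{1-x_K}+o_p(1).$$
Therefore
$$w^\top\mu=\sum_jc_j\Delta\bar\theta_j+o_p(1),\qquad w^\top\Sigma w\le\sum_jc_j^2\Delta\bar h_j+\frac{\bar\theta_K+x_K}{m(1-x_K)}+o_p(1).$$
By Assumption 3, $\bar\theta_j$ has mean $\Theta^*(x_j)+o(1)$ and variance $O(1/m)$, uniformly in $T$. As $T\to\infty$ and then $m\to\infty$, both right-hand sides tend to $v$ in probability.

Using the portfolio $w/(1+v)$, and then letting $\varepsilon\downarrow0$, we conclude that the minimum of $\mathcal E$ over the span is at most $1/(1+V)+o_p(1)$.

*Step 3: the second stage finds it.* Condition on the orderings and the first-stage data. Let $f$ be the vector formed by an $L^2$-orthonormal basis of the available portfolio returns. It has at most $J^2$ coordinates. Each is linear in $(1,y)$, so its fourth moment is bounded by a constant depending on $L$.

The optimal coefficient vector is $\mathbb Ef$, which has norm at most $1$. The fitted vector is $\hat M^{-1}\bar f$, where $\hat M$ and $\bar f$ are the averages of $ff^\top$ and $f$ over the observations set aside. We have
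$$\mathbb E\|\hat M-I\|_F^2=O(J^4/\sqrt T),\qquad \mathbb E\|\bar f-\mathbb Ef\|^2\le J^2/\sqrt T.$$
So $\hat M$ is invertible w.h.p., and the excess value of $\mathcal E$, which equals $\|\hat M^{-1}\bar f-\mathbb Ef\|^2$, is $o_p(1)$. This proves (A.3). ∎

### A.4 Lemma 3

Both ceilings are built from the following *core* markets. For a core market, $\theta[n]$ denotes the squared clairvoyant Sharpe ratio of its first $n$ assets.

**Lemma 3.** *Fix $0=u_0<\dots<u_K$ with $u_j\ne1$ for $j<K$, numbers $0=\vartheta_0\le\dots\le\vartheta_K$, and $\varepsilon>0$. Let $n_j$ be integers with $n_0=0$ and $n_j/T\to u_j$. Put $H_j=(\vartheta_j+u_j)/(1-u_j)$ when $u_j<1$, and*
$$U=\sum_{j\ge1:\,u_j<1}\frac{(\Delta\vartheta_j)^2}{\Delta H_j}+\vartheta_K\max_j\Delta u_j.$$
*There are $\kappa_0<\infty$ and $\varepsilon_T\to0$ with the following property. Let $\mathcal G_T$ be the compact set of Gaussian markets with $n_K$ assets, covariance eigenvalues in $[1/\kappa_0,\kappa_0]$, and $\max_j|\theta[n_j]-\vartheta_j|\le\varepsilon_T$. For every rule there are markets in $\mathcal G_T$ along which $\mathbb P(SR^2>U+\varepsilon)\to0$.*

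**Proof.** We construct priors that give $\mathcal G_T$ probability tending to one, and under which every rule has $SR^2\le U+\varepsilon$ w.h.p. The lemma then follows by averaging over the prior.

*Step 1: the prior.* Block $j$ consists of assets $n_{j-1}+1,\dots,n_j$. Let
$$r=\alpha+Br+\xi,\qquad\xi\sim\mathcal N(0,I),$$
where $B$ is strictly block lower triangular. The free parameters are independent. In block row $j$, entries of $\alpha$ are $\mathcal N(0,g_j/T)$ with $g_j=\Delta\vartheta_j/\Delta u_j$, and entries of $B$ are $\mathcal N(0,M_j^2/T)$. The constants $M_2,\dots,M_K$ will be chosen in this order.

With $\Lambda=(I-B)^{-1}=\sum_{k<K}B^k$, we have $\mu=\Lambda\alpha$ and $\Sigma=\Lambda\Lambda^\top$. The first $j$ blocks of $r$ are an invertible linear function of the first $j$ blocks of $\alpha+\xi$. Hence $\theta[n_j]=\sum_{i\le n_j}\alpha_i^2\to\vartheta_j$ in probability.

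By the standard bound on the norm of a Gaussian matrix, block row $j$ of $B$ has norm at most $M_j(2\sqrt{u_K}+1)$ w.h.p. Moreover, $\|B\|$ and $\|\alpha\|$ have bounded moments of every order. This supplies $\kappa_0$. It also shows that the covariance $\Sigma_{<j}$ of the first $j-1$ blocks has least eigenvalue at least $\gamma_j>0$ w.h.p., where $\gamma_j$ does not depend on $M_j,\dots,M_K$.

*Step 2: the posterior.* Let $\mathcal D$ denote the data together with the rule's randomization. Since $\det(I-B)=1$, the likelihood is a product of regression likelihoods, one for each asset. Given $\mathcal D$, the rows of $(\alpha,B)$ are therefore independent and Gaussian. A row in block $j$ has posterior covariance
$$C_j=\Big([\mathbf 1\ R]^\top[\mathbf 1\ R]+T\operatorname{diag}(g_j^{-1},M_j^{-2}I)\Big)^{-1},$$
where $R$ is the $T\times n_{j-1}$ matrix of returns on earlier blocks. If $g_j=0$, the intercept is known to be zero and is omitted.

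Let $\bar\alpha,\bar B$ be the posterior means. Let $\bar\mu,\bar\Sigma$ be the mean and covariance of a fresh return $r_0$ given $\mathcal D$. Then
$$(I-\bar B)r_0=\bar\alpha+\zeta,\qquad\zeta=\xi_0+(\alpha-\bar\alpha)+(B-\bar B)r_0.$$
Condition on $\mathcal D$ and on the parameters and fresh noise of earlier blocks. Block $j$ of $\zeta$ then has mean zero and covariance $(1+\tilde r^\top C_j\tilde r)I$, where $\tilde r=(1,r_{0,<j})$. So, given $\mathcal D$, the blocks of $\zeta$ are uncorrelated, with covariances $s_jI$, where
$$s_j=1+\mathbb E[\tilde r^\top C_j\tilde r\mid\mathcal D].$$
Writing $\bar\alpha_{(j)}$ for block $j$ of $\bar\alpha$, we obtain
$$\bar\mu^\top\bar\Sigma^{-1}\bar\mu=\sum_j\frac{\|\bar\alpha_{(j)}\|^2}{s_j}.\tag{A.4}$$

*Step 3: no rule exceeds (A.4).* Let $w$ be a $\mathcal D$-measurable unit vector. The gradients of $w^\top\mu$ in $\alpha$ and $B$ are $\Lambda^\top w$ and $\Lambda^\top w\mu^\top$. The gradient of $w^\top\Sigma w$ in $B$ is $2\Lambda^\top w(\Sigma w)^\top$. Restricted to the free entries, all three have Euclidean norm bounded by a fixed polynomial in $\|B\|$ and $\|\alpha\|$.

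The posterior covariance is dominated by the prior covariance, whose norm is $O(1/T)$. The Gaussian Poincaré inequality gives
$$\mathbb E\operatorname{Var}(w^\top\mu\mid\mathcal D)+\mathbb E\operatorname{Var}(w^\top\Sigma w\mid\mathcal D)=O(1/T).$$
Also $w^\top\bar\Sigma w=\mathbb E[w^\top\Sigma w\mid\mathcal D]+\operatorname{Var}(w^\top\mu\mid\mathcal D)$. Hence $w^\top\mu=w^\top\bar\mu+o_p(1)$ and $w^\top\Sigma w=w^\top\bar\Sigma w+o_p(1)$. Since $w^\top\Sigma w\ge1/\kappa_0$ w.h.p.,
$$SR[w]^2\le\bar\mu^\top\bar\Sigma^{-1}\bar\mu+o_p(1).$$

*Step 4: the terms of (A.4).* Fix a small $\eta>0$. Blocks with $g_j=0$ contribute nothing, so let $g_j>0$ and write $u=u_{j-1}$. Given $R$, the entries of $\bar\alpha_{(j)}$ are i.i.d. $\mathcal N(0,g_j/T-C_{j,00})$, where $C_{j,00}$ is the intercept entry of $C_j$. Thus
$$\|\bar\alpha_{(j)}\|^2=\Delta u_j\,(g_j-TC_{j,00})+o_p(1).\tag{A.5}$$
A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Therefore
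$$s_j\ge1+\mathbb E\Big[\operatorname{tr}\big(\Sigma_{<j}(R^\top R+TM_j^{-2}I)^{-1}\big)\,\Big|\,\mathcal D\Big].\tag{A.6}$$
The trace is nonnegative. If it exceeds a constant w.h.p., its conditional expectation exceeds that constant minus $o_p(1)$.

Suppose first that $u>1$. The kernel of $R$ has dimension at least $n_{j-1}-T$, so the trace is at least $\gamma_jM_j^2(u-1)/2$ w.h.p. For large $M_j$, block $j$ contributes at most $\eta+o_p(1)$.

Suppose next that $0<u<1$. Given the parameters, $\Sigma_{<j}^{-1/2}R^\top R\,\Sigma_{<j}^{-1/2}$ is a standard Wishart matrix $W_0$ with $T-1$ degrees of freedom, plus a positive semidefinite matrix of rank one. The Bai–Yin and Marchenko–Pastur theorems (Bai and Silverstein, 2010) give
$$\lambda_{\min}(W_0)/T\to(1-\sqrt u)^2,\qquad\operatorname{tr}W_0^{-1}\to u/(1-u).$$
The rank-one term changes the trace of the inverse by at most $1/\lambda_{\min}(W_0)$. Choose $M_j$ so large that $TM_j^{-2}I\preceq\eta R^\top R$ w.h.p. Then (A.6) gives
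$$s_j\ge\frac1{(1+\eta)(1-u)}-o_p(1).$$

By the Schur complement formula,
$$\frac1{TC_{j,00}}=\frac1{g_j}+\frac1T\min_b\big\{\|\mathbf 1-Rb\|^2+TM_j^{-2}\|b\|^2\big\}.$$
Insert the least squares vector $b$. Its penalty is at most $\eta T$ w.h.p. Its residual sum of squares is $T/(1+\hat\theta)$, where $\hat\theta$ is the squared in-sample Sharpe ratio of the earlier blocks. By Proposition 1,
$$\frac1{1+\hat\theta}\to q_j:=\frac{1-u_{j-1}}{1+\vartheta_{j-1}}.$$
With (A.5), block $j$ contributes at most $(1-u_{j-1})e_j+O(\eta)+o_p(1)$, where
$$e_j=\Delta\vartheta_j\,\frac{g_jq_j}{1+g_jq_j}\le\Delta\vartheta_j.$$
The same bound holds for $j=1$, where there are no regressors and $q_1=s_1=1$.

If $u_j<1$, the computation in (3) shows that $(\Delta\vartheta_j)^2/\Delta H_j=(1-u_j)e_j$. This differs from $(1-u_{j-1})e_j$ by at most $\Delta u_j\Delta\vartheta_j$. If $u_{j-1}<1\le u_j$, then $(1-u_{j-1})e_j\le\Delta u_j\Delta\vartheta_j$. Summing over blocks bounds (A.4) by $U+O(\eta)+o_p(1)$. Take $\eta$ small. ∎

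### A.5 Proof of Theorem 2

We embed a core in a larger market so that a random basket of $xT$ assets spans about the first $\Omega(x)T$ core assets, together with pure noise.

*Step 1: the core.* Fix $K$ and $\eta\in(0,1/K)$. Put
$$x_j=j\bar x/K,\qquad\vartheta_j=\Theta(x_j),\qquad u_j=(1-\eta)\Omega(x_j)+\eta x_j.$$
Take $n_j=\lfloor u_jT\rfloor$, except that $n_K=\min(N,T)$ in case (ii). Apply Lemma 3 with $\varepsilon=1/K$. The terms $(1-u_j)e_j$ are continuous at $\eta=0$. So for small $\eta$,
$$U+\varepsilon\le V(\Theta,\Omega)+\frac{\Theta(\bar x)+2}K.\tag{A.7}$$

*Step 2: the loadings.* Let $\Omega_K$ be the linear interpolation of the points $(x_j,u_j)$. It is concave, with slopes $1\ge\pi_1\ge\dots\ge\pi_K>0$. Put $\pi_0=1$, $\pi_{K+1}=0$ and $\delta_l=u_l-\pi_{l+1}x_l$. Then $0=\delta_0\le\dots\le\delta_K=u_K$, and
$$\Omega_K(x)=\min_{0\le l\le K}(\delta_l+\pi_{l+1}x).$$

Give each of the $N$ assets a *depth* $d_i$. In case (i), a fraction $\pi_l-\pi_{l+1}+o(1)$ of the assets has depth $\lfloor\delta_lT\rfloor$, for $0\le l\le K$. In case (ii), every asset has depth $n_K$. Let $G$ be an $N\times n_K$ matrix whose entries $G_{ik}$ are algebraically independent for $k\le d_i$ and zero otherwise.

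Let $G_S$ consist of the rows in $S$, and let $k(S)$ be its rank. By algebraic independence, $k(S)$ is the size of a largest matching of rows to columns through nonzero entries. König's theorem gives
$$k(S)=\min_{0\le d\le n_K}\big(d+\#\{i\in S:d_i>d\}\big).$$
The law of large numbers then gives $k(S_1(x))/T\to\Omega_K(x)$ in probability. Any matching can be shifted left onto the first columns, so the first $k(S)$ columns of $G_S$ are linearly independent.

*Step 3: the market.* Let $r$ be the core return and $D=\operatorname{diag}(\tau,\tau^2,\dots,\tau^{n_K})$. Define the traded returns by
$$r'=GDr+\tau'\xi',$$
where $\xi'\sim\mathcal N(0,I_N)$ is independent and $\tau,\tau'>0$. This market is Gaussian with positive definite covariance.

The portfolios in $S$ have exposures to $(r,\xi')$ that form the subspace $\{(DG_S^\top w,\tau'w):w\in\mathbb R^S\}$. As $\tau'\to0$, it converges to $\operatorname{range}(DG_S^\top)\times\ker G_S^\top$.

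The row space of $G_S$ has a basis of the form $[I_{k(S)}\ \ C]$. For $G_SD$, the entry of $C$ in row $p$ and column $q>k(S)$ is multiplied by $\tau^{q-p}$. Thus, as $\tau\to0$, $\operatorname{range}(DG_S^\top)$ converges to the span of the first $k(S)$ coordinates.

Both $\theta$ and $\omega$ are continuous in these subspaces and in the core parameters. At fixed $T$, the set $\mathcal G_T$ is compact and there are finitely many baskets. We can therefore choose $\tau$, and then $\tau'$, so that for every core in $\mathcal G_T$ and all $S,S'$,
$$|\theta(S)-\theta[k(S)]|\le1/T,\qquad-1\le T\omega(S,S')-\min(k(S),k(S'))\le|S\cap S'|+1.$$
The term $|S\cap S'|$ bounds the contribution of the noise subspaces, which lie in $\mathbb R^S$ and $\mathbb R^{S'}$.

In case (i), $\mathbb E|S_1(x)\cap S_2(1)|\le T^2/N=o(T)$. In case (ii), $k(S)=|S|$ for the baskets concerned, and $T\omega\le\min(|S|,|S'|)$ always holds. In both cases, $\Omega_T\to\Omega_K$.

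Every $\theta(S)$ is at most $\theta[n_K]\le\Theta(\bar x)+o(1)$. For $x_{j-1}<x<x_j$, we have $n_{j-1}\le k(S_1(x))\le n_j$ w.h.p. Hence
$$\Theta(x_{j-1})-o(1)\le\Theta_T(x)\le\Theta(x_j)+o(1).$$

*Step 4: the ceiling.* A traded portfolio $w$ has the same mean as the core portfolio $DG^\top w$, and at least as much variance. The traded data can be simulated from the core data. Any rule for the traded market thus gives a randomized core rule whose squared Sharpe ratio is at least as large. By Lemma 3, there are cores in $\mathcal G_T$ for which $SR[\hat w]^2$ is at most the right side of (A.7) w.h.p.

Finally, let $K=K_T\to\infty$ slowly enough that the errors and failure probabilities above tend to zero. Since $\Theta_T$ and $\Omega_T$ are monotone, it suffices to control them at finitely many points for each $K$. The resulting markets satisfy Assumption 3 with curves $\Theta$ and $\Omega$, and $SR[\hat w]^2\le V(\Theta,\Omega)+o_p(1)$. ∎

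### A.6 Proof of Theorem 3

Overlap depends only on $\Sigma$. We may therefore represent centered returns as $Ff+\xi$, where $f$ has $k=o(T)$ coordinates and is uncorrelated with $\xi$. The returns in $S$ lie in the span of $f$ and $\xi_S$. The quantity $\operatorname{tr}(PP')$ increases with each subspace, so
$$|S\cap S'|\le T\omega(S,S')\le k+\big\|\Psi_{SS}^{-1/2}\Psi_{SS'}\Psi_{S'S'}^{-1/2}\big\|_F^2.$$

(a) If $\Psi$ is diagonal, the last term equals $|S\cap S'|$. Taking expectations gives the formula for $\Omega$. For $\rho\le1$, raising $\rho$ enlarges the family of partitions in (2). For $\rho\ge1$, it lowers every $\Delta H_j$, by (3). The one-cell partition gives the lower bound on $V$, and $\Delta H_j\ge\Delta\Theta_j$ gives the upper bound.

(b) Let $\kappa_\Psi$ be the condition number of $\Psi$. For independent random baskets of size $T$, the last term has expectation at most
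$$\frac{T^2}{N^2}\cdot\frac{\|\Psi\|_F^2}{\lambda_{\min}(\Psi)^2}\le\frac{\kappa_\Psi^2T^2}N=o(T).$$
Thus $\Omega=0$, $H=\Theta$ and $V=\Theta(1)$. Apply Theorem 1. ∎

### A.7 Proof of Theorem 4

We need a quantitative version of the mixing in Section A.5. The following volume argument is in the style of Kashin (1977).

**Lemma 4.** *For each $\delta\in(0,1)$ there is $t>0$ such that, for large $N$, some $N\times N$ matrix $G$ has the following properties. Its singular values lie in $[1,7]$. Every submatrix whose two dimensions differ by at least $\delta N$ has least singular value at least $t$.*

**Proof.** Take $G=4I+Z/\sqrt N$, where $Z$ has i.i.d. standard normal entries. Then $\|Z\|\le3\sqrt N$ w.h.p., which gives the first property.

Consider a $p\times q$ submatrix $G'$ with $p\ge q+\delta N$, and let $t<1$. For a unit vector $v$, the vector $G'v$ is Gaussian with covariance $I/N$. Bounding its density gives $\mathbb P(\|G'v\|\le2t)\le(2t\sqrt{e/\delta})^p$. The unit sphere has a $(t/7)$-net with at most $(21/t)^q$ points.

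There are at most $4^N$ submatrices. On the event $\|G\|\le7$, the total failure probability is therefore at most $(168\sqrt{e/\delta})^Nt^{\delta N}$, which tends to zero for small $t$. The same argument applies to $G^\top$. ∎

**Proof of Theorem 4.** Choose a partition $0=x_0<\dots<x_K=\rho$ whose interior points avoid $1$. Let its mesh $h$ satisfy $h\le\varepsilon/3$ and $h\Theta(\rho)\le\varepsilon/2$. Apply Lemma 3 with $u_j=x_j$, $\vartheta_j=\Theta(x_j)$, $n_K=N$ and tolerance $\varepsilon/2$. Take $G$ from Lemma 4 with $\delta\rho\le\varepsilon/3$.

For a constant $\tau\in(0,1)$, let $D$ be diagonal with $D_{ii}=\tau^j\sqrt{\lambda_i}$ when asset $i$ is in block $j$. The traded returns are $r'=GDr$, where $r$ is the core return. This is a known invertible transformation, so Lemma 3 gives (c). The $i$-th eigenvalue of the new covariance lies in $[\tau^{2K}\lambda_i/\kappa_0,\ 49\kappa_0\lambda_i]$, which gives (a).

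It remains to prove (b). A portfolio $v\in\mathbb R^S$ has core exposure $w=DG_S^\top v$. Split $w$ after block $j$ as $w_{\le j}+w_{>j}$. Let $d$ be the smallest diagonal entry of $D$ in the first $j$ blocks. All later entries are at most $\tau d$, so $\|w_{>j}\|\le7\tau d\|v\|$. Lemma 4 gives two facts.

- If $n_j\ge|S|+\delta N$, every $v$ satisfies $\|w_{\le j}\|\ge td\|v\|$.
- If $|S|\ge n_j+\delta N$, every prescribed $w_{\le j}$ is produced by some $v$ with $\|v\|\le\|w_{\le j}\|/(td)$.

In either case, $\|w_{>j}\|\le(7\tau/t)\|w_{\le j}\|$. The core eigenvalues lie in $[1/\kappa_0,\kappa_0]$, so
$$\big|SR[w]-SR[w_{\le j}]\big|\le2\sqrt{\theta[N]}\;\kappa_0\,\frac{\|w_{>j}\|}{\|w_{\le j}\|}\le\frac{14\kappa_0\sqrt{\theta[N]}}t\,\tau.$$
Choose $\tau$ small, depending only on $\Theta,\rho,\varepsilon$. Then $\theta(S)\le\theta[n_j]+\varepsilon/2$ in the first case, and $\theta(S)\ge\theta[n_j]-\varepsilon/2$ in the second.

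Use the smallest $j$ allowed in the first case and the largest $j$ allowed in the second. If there is none, use the trivial bound $\theta(S)\le\theta[n_K]$ or $\theta(S)\ge0$. For large $T$, the points $x_j$ so chosen are within $\varepsilon$ of $|S|/T$. Since $\theta[n_j]\to\Theta(x_j)$, this proves (b). ∎
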